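# Optimal Rates for Aligning Images of Different Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous multi-reference alignment, one learns $K$ unknown signals from $n$ unlabeled copies, each randomly shifted and corrupted by Gaussian noise of level $\sigma$. The worst-case rate of estimation was known for a single one-dimensional signal whose nonzero Fourier coefficients stay away from zero. We determine it for any number of signals, in any dimension, with no lower bound on the coefficients. The minimax Wasserstein risk is of order $\min\{1,\sigma n^{-1/(2K\gamma)}\}$, where $\gamma$ is an extremal length of zero-sum sequences of frequencies. For well-separated mixtures it is of order $\min\{1,\sigma^{K\gamma}/\sqrt n\}$. For images with frequencies in $[-s,s]^2$, $s\ge2$, the exponent is $\gamma=4s^2-q$, where $q$ is the smallest prime not dividing $s$. The same rates hold for cyclic shifts of signals of length $L\ge4$, and of $L\times L$ images with odd $L\ge5$, with $\gamma=L$.

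## 1. Introduction

Multi-reference alignment is a basic model of learning from data that have passed through unknown symmetries. Its heterogeneous version, in which the data come from several types of signal, models the classification of particle images in cryo-electron microscopy (Boumal et al., 2018; Ma et al., 2020). For generic signals and few types, third moments suffice and the sample complexity grows as $\sigma^6$ (Perry et al., 2019; Bandeira et al., 2023).

Much less is known about guarantees that hold for all signals. Bandeira, Niles-Weed and Rigollet (2020) found the minimax rate $\sigma^{2s-1}/\sqrt n$ for one signal on the circle with bandlimit $s$. They assume that each Fourier coefficient is either zero or bounded away from zero. To our knowledge, the rate has remained open for images, for two or more types even on the circle, and for signals with small coefficients. We remove all three restrictions.

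| | Bandeira et al. (2020) | **This work** |
|---|---|---|
| Number of types | $1$ | any $K$ |
| Dimension of the shifts | $1$ | any $d$ |
| Rate on separated signals | $\sigma^{2s-1}/\sqrt n$ | $\sigma^{K\gamma}/\sqrt n$ |
| Rate on all signals | not determined | $\sigma n^{-1/(2K\gamma)}$ |

*Table 1. Minimax rates, each truncated at 1.*

Our starting point is the method that Rybin, Sun and Luo (2023) used to bound tensor sizes in translation-invariant networks. They pass to the Fourier basis, where invariant monomials become zero-sum sequences, and then apply the Davenport constant. The moments of randomly shifted data are the same monomials. In Section 3 we identify the zero-sum quantity $\gamma$ that governs estimation, and we evaluate it.

| Signals and shifts | $\gamma$ |
|---|---|
| Length $L\ge4$, cyclic shifts | $L$ |
| $L\times L$ images, odd $L\ge5$, cyclic shifts | $L$ |
| Frequencies in $[-s,s]$, $s\ge3$, continuous shifts | $2s-1$ |
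| Frequencies in $[-s,s]^2$, $s\ge2$, continuous shifts | $4s^2-q$ |
| Frequencies in $[-s,s]^3$, continuous shifts | $(16+o(1))s^3$ |

*Table 2. In each case the worst-case sample complexity for $K$ types, at a small fixed accuracy, is of order $\sigma^{2K\gamma}$.*

Section 4 proves the rates. The main difficulty is the factor $K$. An ordinary mixture of $K$ Gaussians requires $2K-1$ moments and has rate $n^{-1/(4K-2)}$ (Heinrich & Kahn, 2018; Wu & Yang, 2020). Applying that theory to invariants of degree $\gamma$ leads to degree $(2K-1)\gamma$. We reach $K\gamma$ by constructing an invariant of degree $\gamma$ that vanishes on two orbits at once. Its bounds remain valid when orbits collide or Fourier coefficients tend to zero.

We close by separating our contribution from earlier work.

- **Moments.** The principle that the first informative moment controls high-noise estimation is established by Bandeira et al. (2020; 2023) and Abbe et al. (2018). See Balanov et al. (2026a; 2026b) for recent work on general latent-variable models. Brunel (2019) studies pointwise rates for finite groups, and Dou et al. (2024) study the dependence on dimension for one generic signal.
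- **Zero-sum sequences.** Their link with invariants is classical (Schmid, 1991). Domokos (2017; 2025) describes separating invariants through lattices of relations. Davenport constants of boxes and balls are studied by Plagne and Tringali (2015) and Girard and Plagne (2025). We claim no novelty for the extremal triangle computation in Theorem 3.3, and include it for completeness.
- **Mixtures.** We borrow the cluster tree of Heinrich and Kahn (2018) and the moment projection estimator of Wu and Yang (2020). The simplest instance of our factor $K$ is Carathéodory's theorem that $K$ trigonometric moments determine $K$ atoms on a circle.

The main new results are the moment inequality of Theorem 4.2 and the rates that follow from it.

## 2. Preliminaries

Let a compact abelian group $G$ act orthogonally on a finite-dimensional real space $V$. The distance between orbits is
$$\rho(x,y)=\min_{g\in G}|gx-y|.$$
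Let $\mathcal M_K$ be the set of probability measures $\mu=\sum_{k=1}^K\pi_k\delta_{\theta_k}$ supported on at most $K$ orbits in the unit ball. Let $W$ be the 1-Wasserstein distance for $\rho$. We observe $n$ independent copies of
$$Y=g\theta+\sigma\xi,\qquad \theta\sim\mu,\quad g\sim\mathrm{Haar}(G),\quad \xi\sim N(0,I),$$
where $\theta,g,\xi$ are independent and $\sigma\ge1$ is known.

In a Fourier basis, a vector of $V$ has coordinates $x_1,\dots,x_p$ with $|x|^2=\sum_j|x_j|^2$, and
$$(gx)_j=\chi_j(g)x_j$$
for characters $\chi_j$. A coordinate is real if $\chi_j$ is real, and complex otherwise. Characters may repeat, as they do for color images, or for planar rotations of an image with several radial shells. We regard $V$ as a real subspace of $\mathbb C^p$. A polynomial always means a polynomial in $x$ and $\bar x$ on $\mathbb C^p$.

For $0<a\le1$, the *separated class* $\mathcal M_K(a)$ consists of the mixtures with exactly $K$ atoms such that:

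- all weights are at least $a$;
- the atoms are at mutual distance at least $a$;
- every coordinate of every atom is zero or has modulus at least $a$.

The minimax risk on a class $\mathcal M$ is
$$R_n(\mathcal M)=\inf_{\hat\mu}\sup_{\mu\in\mathcal M}\mathbb E\,W(\hat\mu,\mu).$$

> **Open Question:** How do $R_n(\mathcal M_K)$ and $R_n(\mathcal M_K(a))$ depend on $n$ and $\sigma$?

Constants $C$ may change from line to line and depend only on the action and on $K$. The same holds for the constants in $\asymp$. For the separated class they may also depend on $a$.

## 3. Classification of Invariant Moments

A *relation* is a vector $\alpha\in\mathbb Z^p$ with $\prod_j\chi_j^{\alpha_j}=1$. It records a zero-sum sequence in the character group, of length $|\alpha|=\sum_j|\alpha_j|$. Put
$$x^\alpha=\prod_{\alpha_j>0}x_j^{\alpha_j}\prod_{\alpha_j<0}\bar x_j^{\,|\alpha_j|}.$$
The invariant monomials are exactly the products $x^\alpha\prod_j|x_j|^{2e_j}$ with $\alpha$ a relation and $e_j\ge0$. Since the action is diagonal, every monomial of an invariant polynomial is invariant. All other monomials have Haar average zero.

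For $S\subset\{1,\dots,p\}$, let $\Lambda_S$ be the lattice of relations supported in $S$. By duality for closed subgroups of a torus, every $\phi\in\mathbb R^S$ satisfies
$$(e^{\mathrm i\phi_j})_{j\in S}=(\chi_j(g))_{j\in S}\text{ for some }g\in G
\iff e^{\mathrm i\alpha\cdot\phi}=1\text{ for all }\alpha\in\Lambda_S.\tag{1}$$

Define **$\gamma$ as the least integer such that every $\Lambda_S$ is generated by its elements of length at most $\gamma$.** A zero-sum sequence longer than the Davenport constant splits into two shorter ones. Hence $\gamma$ is at most the Davenport constant of the set $\{\chi_j^{\pm1}\}$. It can be smaller, because relations may be subtracted as well as added.

A nonzero relation $\alpha$ is a *circuit* if $\Lambda_{\operatorname{supp}\alpha}=\mathbb Z\alpha$. Every circuit has length at most $\gamma$. The next theorems, proved in Appendix A, show that equality is attained in the standard alignment models.

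**Theorem 3.1.** *If $G$ is a torus and there is a nonzero relation, then $\gamma$ is the largest length of a circuit.*

This restates the known fact that circuits generate the relation lattice (Eisenbud & Sturmfels, 1996).

**Theorem 3.2.** *Let $L\ge4$. For cyclic shifts on $\mathbb R^L$, and for cyclic shifts on $\mathbb R^{L\times L}$ with $L$ odd, we have $\gamma=L$, and some circuit has this length.*

For these images the Davenport constant used by Rybin et al. (2023) is $2L-1$.

**Theorem 3.3.** *Let $\mathbb T^d$ act by translation on the real trigonometric polynomials with frequencies in $s\Omega\cap\mathbb Z^d$, where $\Omega=-\Omega$ is a convex body and $s\ge2$ is an integer.*

1. *If $\Omega=[-1,1]$, then $\gamma=2s-1$.*
2. *If $\Omega=[-1,1]^2$, then $\gamma=4s^2-q$, where $q$ is the smallest prime not dividing $s$.*
3. *In general $\gamma=(d!\,v(\Omega)+o(1))s^d$ as $s\to\infty$, where $v(\Omega)$ is the largest volume of a simplex in $\Omega$.*

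For the cube, $d!\,v(\Omega)$ is the largest determinant of a $\pm1$ matrix of order $d+1$. For the Euclidean ball it is $(d+1)^{(d+1)/2}d^{-d/2}$.

## 4. Rates of Estimation for Mixtures

The following theorem answers the open question for every action in Table 2, and for every torus action with $\gamma\ge4$.

**Theorem 4.1.** *Suppose that $\gamma\ge4$ and that some circuit has length $\gamma$. Fix $K\ge1$. Then, uniformly in $n\ge1$ and $\sigma\ge1$,*
$$R_n(\mathcal M_K)\asymp\min\{1,\ \sigma n^{-1/(2K\gamma)}\}.$$
*For every sufficiently small fixed $a>0$,*
$$R_n(\mathcal M_K(a))\asymp\min\{1,\ \sigma^{K\gamma}/\sqrt n\}.$$
*Invariant moments of degree at most $K\gamma$ identify every element of $\mathcal M_K$, and those of degree less than $K\gamma$ do not.*

The statistical part of the proof is in Appendix A. It rests on a deterministic inequality, which needs no assumption on circuits. Write
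$$\delta(\mu,\nu)=\max\Big\{\Big|\int M\,d(\mu-\nu)\Big| : M\text{ an invariant monomial of degree}\le K\gamma\Big\}.$$

**Theorem 4.2.** *Suppose that $\gamma\ge4$.*

1. *For $\mu,\nu\in\mathcal M_K$, we have $W(\mu,\nu)\le C\,\delta(\mu,\nu)^{1/(K\gamma)}$.*
2. *For $\mu,\nu\in\mathcal M_K(a)$, we have $W(\mu,\nu)\le C\,\delta(\mu,\nu)$.*

The proof has three steps. We turn short zero-sum sequences into coordinates around an orbit. We use those coordinates to build polynomials that vanish on other orbits. Finally, we compare the masses of clusters at every scale.

### 4.1. Coordinates at a given scale

Fix a point $c$ in the unit ball and a scale $0<\Delta\le2$. No constant below depends on $c$ or $\Delta$.

Call an invariant polynomial $P$ *tame* if the degree and the coefficients of $h\mapsto P(c+\Delta h)$ are bounded by a constant. Sums and products of boundedly many tame polynomials are tame. A tame $P$ has two properties.

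**(T1)** If $\deg P\le K\gamma$, then $|\int P\,d(\mu-\nu)|\le C\Delta^{-K\gamma}\delta(\mu,\nu)$. Indeed, substituting $h=(x-c)/\Delta$ bounds the coefficients of $P$ by $C\Delta^{-K\gamma}$, and all its monomials are invariant.

**(T2)** $P$ is $C/\Delta$-Lipschitz for $\rho$ on the orbits within distance $2K\Delta$ of $c$. To see this, take two such orbits, and choose a representative $x$ nearest to $c$ and a representative $y$ nearest to $x$. Both correspond to $|h|\le6K$.

Set $\eta=1/(6\sqrt p)$ and $S=\{j:|c_j|\ge\eta\Delta\}$. Let $\mathcal R$ be the set of nonzero $\alpha\in\Lambda_S$ with $|\alpha|\le\gamma$. For $1\le j\le p$ and $\alpha\in\mathcal R$, define
$$u_j(x)=\frac{|x_j|^2-|c_j|^2}{\Delta(|c_j|+\Delta)},\qquad
\kappa_\alpha=\min_{\alpha_j\ne0}\frac{|c_j|}{\Delta},\qquad
w_\alpha(x)=\kappa_\alpha\Big(\frac{x^\alpha}{c^\alpha}-1\Big).$$
The polynomials $u_j$ and $w_\alpha$ vanish at $c$. Direct expansion shows that $u_j$ is tame. The degree-$k$ coefficients of $w_\alpha(c+\Delta h)$ are at most $C\kappa_\alpha^{1-k}$ for $k\ge1$, and $\kappa_\alpha\ge\eta$. So $w_\alpha$ is tame too.

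We collect these polynomials into vectors $u$ and $w$, and we use the real Euclidean inner product on both.

**Lemma 4.3.** *There is a constant $\tau_0\in(0,1]$ with the following property. If $|u(x)|,|w(x)|\le t\le\tau_0$, then $\rho(x,c)<\Delta$, and some $g\in G$ satisfies $|(gx)_j-c_j|\le Ct\Delta$ for all $j\in S$.*

*Proof.* For $j\in S$ we have
$$\big||x_j|-|c_j|\big|\le t\Delta(|c_j|+\Delta)/|c_j|\le Ct\Delta.$$
In particular $x_j\ne0$ if $\tau_0$ is small. Let $\phi_j$ be the argument of $x_j/c_j$. Since $|z/|z|-1|\le2|z-1|$ for $z\neq0$,
$$|e^{\mathrm i\alpha\cdot\phi}-1|\le2t/\kappa_\alpha\le 2\tau_0/\eta\qquad(\alpha\in\mathcal R).$$
The set $\mathcal R$ generates $\Lambda_S$, and there are finitely many possible $S$. By (1) and compactness, for small $\tau_0$ we may replace $x$ by a translate for which all $|\phi_j|\le1/\gamma$. Then $|\alpha\cdot\phi|\le1$, and so
$$|\alpha\cdot\phi|\le Ct/\kappa_\alpha\qquad(\alpha\in\mathcal R).\tag{2}$$

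Number $S$ as $1,\dots,k$ with $|c_1|\ge\dots\ge|c_k|$. Call $j$ *dependent* if some relation has its last nonzero entry at $j$. The lattice $\Lambda_{\{1,\dots,j\}}$ is generated by relations of length at most $\gamma$. So for dependent $j$ we can choose such a relation $\alpha^{(j)}$ in $\mathcal R$. It has $\kappa_{\alpha^{(j)}}=|c_j|/\Delta$. By elimination, the vectors $\alpha^{(j)}$ span $\Lambda_S$ over $\mathbb Q$.

Define $\psi_1,\dots,\psi_k$ in order. If $j$ is dependent, determine $\psi_j$ from $\alpha^{(j)}\cdot\psi=\alpha^{(j)}\cdot\phi$. Otherwise set $\psi_j=0$. Induction, using (2) and the ordering, gives
$$|\psi_j|\le Ct\Delta/|c_j|.$$
The vector $\phi-\psi$ is orthogonal to $\Lambda_S$. By (1), some translate $gx$ therefore has phases $\psi$ relative to $c$. This proves the bound on $S$.

For $j\notin S$ we have $|x_j|^2\le(\eta^2+2t)\Delta^2\le4\eta^2\Delta^2$ when $\tau_0$ is small. After decreasing $\tau_0$ again, $|(gx)_j-c_j|\le3\eta\Delta$ holds for every $j$. Hence $\rho(x,c)\le\Delta/2$. ∎

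### 4.2. Removing two orbits with one factor

**Lemma 4.4.** *There is a constant $\tau\in(0,\tau_0]$ such that:*

1. *If $|u(x)|\ge\tau/2$, some tame $P$ of degree at most $2$ has $P(c)=1$ and $P(x)=0$.*
2. *If $|u(x)|,|u(y)|\le\tau$ and $\rho(x,c),\rho(y,c)\ge\Delta$, some tame $P$ of degree at most $\gamma$ has $P(c)=1$ and $P(x)=P(y)=0$. The case $x=y$ is allowed.*

*Proof.* For part 1, take $P=1-\langle u,u(x)\rangle/|u(x)|^2$.

For part 2, Lemma 4.3 gives $|w(x)|,|w(y)|>\tau_0$. Put $x^*=w(x)/|w(x)|^2$ and $y^*=w(y)/|w(y)|^2$. Both have norm at most $1/\tau_0$. The polynomial
$$P_0=1-\langle w,x^*+y^*\rangle+\langle x^*,y^*\rangle|w|^2$$
is tame, equals $1$ at $c$, and vanishes at $x$ and $y$. Its degree may be $2\gamma$. We show that the excess degree comes only from the moduli of the coordinates, and then remove it.

Write $z$ for the variable. For $j\in S$ we have $|z_j|^2/|c_j|^2=1+\beta_ju_j$, where $\beta_j=\Delta(|c_j|+\Delta)/|c_j|^2$. Note that $\beta_j\le C/\kappa_\alpha$ whenever $\alpha_j\ne0$. Expanding the square gives
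$$|w|^2=\sum_{\alpha\in\mathcal R}\kappa_\alpha^2\Big(2+\sum_j|\alpha_j|\beta_ju_j-2\operatorname{Re}\frac{z^\alpha}{c^\alpha}\Big)+E(u),\tag{3}$$
where
$$E(u)=\sum_{\alpha\in\mathcal R}\kappa_\alpha^2\Big(\prod_j(1+\beta_ju_j)^{|\alpha_j|}-1-\sum_j|\alpha_j|\beta_ju_j\Big).$$
The first sum in (3) has degree at most $\gamma$ in $z$. As a polynomial in $u$, the $\alpha$-summand of $E$ has only terms of degree $k\ge2$, with coefficients at most $C\kappa_\alpha^{2-k}\le C$. On the ball $|u|\le\tau$ we therefore have $|E|\le C\tau^2$ and $|\nabla E|\le C\tau$, with $C$ independent of $\tau$.

Let $A$ be the affine function on $\mathbb R^p$ that agrees with $E$ at $u(x)$ and $u(y)$ and has gradient parallel to $u(y)-u(x)$. If the two points coincide, take $A$ constant. By the mean value theorem, $|\nabla A|\le C\tau$ and $|A(0)|\le C\tau^2$. Set
$$P_1=P_0+\langle x^*,y^*\rangle\big(A(u)-E(u)\big).$$
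This polynomial is tame and vanishes at $x$ and $y$. By (3), its degree is at most $\gamma$. Finally, $|P_1(c)-1|\le C\tau^2/\tau_0^2$. Choose $\tau$ to make this at most $1/2$, and take $P=P_1/P_1(c)$. ∎

**Lemma 4.5.** *Given at most $2K-1$ orbits at distance at least $\Delta$ from $c$, there is a tame $Q$ of degree at most $K\gamma$ that vanishes on them and has $Q(c)=1$.*

*Proof.* Suppose that $k$ of the orbits have $|u|>\tau$ and $l$ have $|u|\le\tau$. Apply part 1 of Lemma 4.4 to each orbit of the first kind. Apply part 2 to the others in pairs, repeating one if $l$ is odd. Since $\gamma\ge4$, the product of these factors has degree at most
$$2k+\gamma\lceil l/2\rceil\le\gamma(k+l+1)/2\le K\gamma.\qquad∎$$

### 4.3. Proof of Theorem 4.2

Write $\lambda=\mu-\nu$ and $\delta=\delta(\mu,\nu)$.

*Part 1.* Let $Z$ be the union of the two supports, so that $|Z|\le2K$. A *cluster* is a connected component, for some $t\ge0$, of the graph on $Z$ that joins orbits at distance at most $t$. The clusters form a tree with fewer than $4K$ nodes. Its root is $Z$ and its leaves are the single orbits.

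For a cluster $J\ne Z$, put $\Delta_J=\rho(J,Z\setminus J)$. Its parent $J^+$ is the component containing it at threshold $\Delta_J$, so $\operatorname{diam}J^+\le2K\Delta_J$. Choose a point $c_J$ in each cluster. If $f$ is $b$-Lipschitz on a cluster $J$, telescoping along the tree gives
$$\Big|\int_Jf\,d\lambda-f(c_J)\lambda(J)\Big|
=\Big|\sum_{I\subsetneq J}\big(f(c_I)-f(c_{I^+})\big)\lambda(I)\Big|
\le2Kb\sum_{I\subsetneq J}\Delta_I|\lambda(I)|,\tag{4}$$
where $I$ ranges over clusters.

Let $\varepsilon=\delta^{1/(K\gamma)}$. We prove by induction from the leaves that
$$\Delta_J|\lambda(J)|\le C\varepsilon\qquad(J\ne Z).\tag{5}$$
If $\Delta_J\le\varepsilon$, this follows from $|\lambda(J)|\le1$. Otherwise apply Lemma 4.5 to $Z\setminus J$ with $c=c_J$ and $\Delta=\Delta_J$. The resulting $Q$ satisfies $\int_JQ\,d\lambda=\int Q\,d\lambda$. By (T1), (T2) and (4),
$$\Delta_J|\lambda(J)|\le C\delta\Delta_J^{1-K\gamma}+C\sum_{I\subsetneq J}\Delta_I|\lambda(I)|\le C\varepsilon.$$
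The tree has bounded size, so (5) follows.

Now apply (4) with $J=Z$, noting that $\lambda(Z)=0$. It gives $|\int f\,d\lambda|\le C\varepsilon$ for every 1-Lipschitz $f$. Kantorovich duality proves part 1.

*Part 2.* Since $W\le2$, we may assume that $\delta$ is below a small constant depending on $a$. By part 1 and the separation conditions, we can number the atoms $\theta_k$ of $\mu$ and $\theta'_k$ of $\nu$ so that each $\rho(\theta_k,\theta_k')$ is as small as we need. In particular, $\theta_k$ and $\theta_k'$ have the same nonzero coordinates. Denote the weights by $\pi_k$ and $\pi_k'$.

Fix $k$, and take $c=\theta_k$ and $\Delta=a/2$. Then $S$ is the support of $c$. For $l\ne k$, both $\theta_l$ and $\theta_l'$ are at distance at least $\Delta$ from $c$, and $|u(\theta_l)-u(\theta_l')|\le\tau/2$. So either both have $|u|\ge\tau/2$ or both have $|u|\le\tau$. In either case Lemma 4.4 gives a factor of degree at most $\max\{4,\gamma\}=\gamma$ that vanishes on both.

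The product $Q$ of these factors has degree at most $(K-1)\gamma$. It satisfies $Q(\theta_k)=1$, and $|Q(\theta_k')|\ge1/2$ by (T2). Apply (T1) to $Qu_j$ and $Qw_\alpha$. Only the atom $\theta_k'$ contributes, so
$$|u(\theta_k')|,\ |w(\theta_k')|\le C\delta.$$
Lemma 4.3 now gives $\rho(\theta_k,\theta_k')\le C\delta$. Applying (T1) to $Q$ gives $|\pi_k-\pi_k'Q(\theta_k')|\le C\delta$, and hence $|\pi_k-\pi_k'|\le C\delta$ by (T2). These bounds hold for every $k$, which proves part 2. ∎

## 5. Examples

### 5.1. A hard $5\times5$ image

For $s=2$, a longest circuit is
$$5\,(-2,-2)+2\,(2,-1)+6\,(1,2)=(0,0).$$
It has length $13$. Consider, up to normalization, the images
$$\cos(2t_1+2t_2)+\cos(2t_1-t_2+\phi/2)+\cos(t_1+2t_2),\qquad0\le\phi<2\pi.$$
No two are translates of each other, yet their invariant moments agree through degree $12$.

On this 25-dimensional space, continuous shifts require of order $\sigma^{26K}$ samples in the worst case. Shifts by whole pixels require only $\sigma^{10K}$. In one dimension the comparison is reversed: with $L=2s+1$, the exponent $\gamma$ is $2s-1$ for continuous shifts and $2s+1$ for cyclic shifts.

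### 5.2. Adding a reflection

The factor $K$ depends on commutativity. Enlarge the shift group by the reflection $t\mapsto-t$, which conjugates all Fourier coefficients.

Take the two mixtures in the proof of Theorem 4.1 with $2K-1$ atoms in place of $K$, at $\phi=0$ and $\phi=\pi/(2K-1)$. Both are invariant under the reflection. Each is supported on only $K$ orbits of the enlarged group. They are distinct, and their moments agree below degree $(2K-1)\gamma$. So with the reflection, identifying $K$ types requires degree at least $(2K-1)\gamma$.

## 6. Conclusion

We determined the minimax rates of heterogeneous multi-reference alignment for continuous shifts in every dimension and for the cyclic models of Table 2. One integer, $K\gamma$, gives the number of moments required, the dependence on the noise, and the rate of convergence.

Our bounds are sharp in $n$ and $\sigma\ge1$, but we do not track how their constants depend on the bandlimit or on $K$. For actions in which no circuit has length $\gamma$, the upper bounds still hold and we do not claim that they are tight.

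## A. Proofs of Main Theorems

**Proof of Theorem 3.1.** By Lemma B.1, every $\Lambda_S$ is generated by circuits. Conversely, for a circuit $\alpha$, the lattice $\mathbb Z\alpha$ contains no shorter nonzero element. ∎

**Proof of Theorem 3.2.** Let $e_j$ be the standard basis of $\mathbb Z^p$. Each $Le_j$ is a relation, and it is a circuit when $\chi_j$ has order $L$. So $\gamma\ge L$. For $\mathbb Z_L$ the Davenport constant is $L$, which gives equality.

Now consider $\mathbb Z_L^2$ with $L$ odd. By Lemma B.1, it suffices to generate each relation $\alpha$ with at most three nonzero entries by short relations within its support. Let $\|t\|$ be the distance from $t$ to $\mathbb Z$. For every real $t$ we have $2\|t\|+\|2t\|\le1$. Doubling permutes the units $b$ modulo $L$, so the average of $\|b\alpha_j/L\|$ over these units is at most $1/3$.

Hence, for some unit $b$, reducing the entries of $b\alpha$ to $(-L/2,L/2)$ gives a relation $\alpha'$ of length at most $L$. Since $b$ is invertible modulo $L$, the vector $\alpha$ is an integer combination of $\alpha'$ and the vectors $Le_j$ with $j\in\operatorname{supp}\alpha$. ∎

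**Proof of Theorem 3.3.** By Theorem 3.1 we need the longest circuit. As $\Omega=-\Omega$, we may change the signs of frequencies to make its coefficients positive.

For a circuit on $d+1$ frequencies, Cramer's rule shows that the coefficients are the absolute maximal minors divided by their greatest common divisor $D$. The simplex spanned by the frequencies contains the origin, so
$$|\alpha|=d!\operatorname{vol}(\text{simplex})/D.\tag{6}$$
A circuit on at most $d$ frequencies has length $O(s^{d-1})$, again by Cramer's rule.

*Part 1.* Frequencies $1\le j<k\le s$ give a circuit of length $(j+k)/\gcd(j,k)$. The maximum is $2s-1$.

*Part 2.* We have $q\le s+1<2s$. Circuits on at most two frequencies have length at most $2s-1$. Consider the triples
$$(-s,-s),\qquad(s,\,j-s),\qquad(k-s,\,s),\qquad 0\le j,k<2s.\tag{7}$$
Their oriented minors are $s(2s-j)$, $s(j+k)-jk$ and $s(2s-k)$, with sum $4s^2-jk$.

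For $(j,k)=(1,q)$ all three minors are positive. A prime dividing all of them cannot divide $s$, because the second minor is congruent to $-q$ modulo $s$. It therefore divides $2s-1$ and $2s-q$, and hence $q-1$. But every prime below $q$ divides $s$. So $D=1$, and $\gamma\ge4s^2-q$.

Suppose some circuit is longer. Twice the area of a triangle is at most the area of its bounding box. By (6), we must have $D=1$, and the bounding box must be the whole square, since any smaller one has area at most $4s^2-2s$.

Three vertices touch four sides, so one vertex is a corner, say $(-s,-s)$. The opposite corner is not a vertex, because the three frequencies are pairwise non-parallel. The triple therefore has the form (7), with $jk<q$.

If $jk\ne1$, then $jk$ and $s$ have a common prime factor, and it divides all three minors. If $jk=1$, then $2s-1$ divides all three. Both cases contradict $D=1$.

*Part 3.* The upper bound follows from (6). For the lower bound, fix $\epsilon>0$ and dilate a largest simplex of $\Omega$ by $(1-\epsilon)s$. By Lemma B.2, we can move its vertices by $o(s)$ to integer vectors whose maximal minors are coprime. For large $s$ these vectors lie in $s\Omega$.

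Their relation lattice has rank one and is generated by the vector of signed minors. The length of this circuit is at least $d!$ times the volume of the new simplex, which is $((1-\epsilon)^dv(\Omega)+o(1))s^d$. Now let $\epsilon\to0$. ∎

**Proof of Theorem 4.1.** *Upper bounds.* The estimator of Appendix C satisfies
$$\mathbb E\,\delta(\hat\mu,\mu)\le C\sigma^{K\gamma}/\sqrt n.$$
Apply Theorem 4.2, Jensen's inequality and the bound $W\le2$. Theorem 4.2 also gives identifiability in degree $K\gamma$.

*Lower bounds.* Let $\alpha$ be a circuit of length $\gamma$, and fix $j_0$ in its support. For $0<r\le p^{-1/2}$, define $x(r,\phi)$ to have coordinate $re^{\mathrm i\phi/\alpha_{j_0}}$ at $j_0$, coordinate $r$ elsewhere on the support, and zero off the support.

No character on the support is real, since otherwise $2e_j$ would be a multiple of $\alpha$. So $x(r,\phi)$ lies in the unit ball of $V$, and $x(r,\phi)^\alpha=r^\gamma e^{\mathrm i\phi}$. Put
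$$\mu_{r,\phi}=\frac1K\sum_{k=0}^{K-1}\delta_{x(r,\,\phi+2\pi k/K)},\qquad0\le\phi\le\pi/K.$$

An invariant monomial that is nonzero on these points has the form $x^{l\alpha}\prod_j|x_j|^{2b_j}$ with $l\in\mathbb Z$. If its degree is below $K\gamma$, then $|l|<K$. Its integral is zero for $l\ne0$ and does not depend on $\phi$ for $l=0$. Thus **all invariant moments of degree below $K\gamma$ are independent of $\phi$.**

The invariant $x^{K\alpha}/r^{K\gamma}$ equals $e^{\mathrm iK\phi}$ on the support of $\mu_{r,\phi}$. It is $C/r$-Lipschitz on the ball of radius $r\sqrt p$. Therefore
$$W(\mu_{r,0},\mu_{r,\phi})\ge r\phi/C.\tag{8}$$
This proves that degree $K\gamma$ is necessary for identifiability.

Let $X$ and $X'$ be the randomly shifted signals under $\mu_{r,0}$ and $\mu_{r,\phi}$. They have mean zero and norm at most $r\sqrt p$. They can be coupled so that $|X-X'|\le r\phi$. So the difference of their $k$-th moment tensors has norm at most $k(r\sqrt p)^k\phi$, and it vanishes for $k<K\gamma$. By Lemma B.3, the two laws of one observation satisfy
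$$\chi^2\le C\phi^2(r/\sigma)^{2K\gamma}.$$

If $n\chi^2$ is below a small absolute constant, Le Cam's two-point method bounds the minimax risk below by a constant multiple of (8). For a small constant $\epsilon>0$, we make two choices.

- For $\mathcal M_K$, take $\phi=\pi/K$ and $r=\epsilon\min\{1,\sigma n^{-1/(2K\gamma)}\}$.
- For $\mathcal M_K(a)$, take $r=p^{-1/2}$ and $\phi=\epsilon\min\{1,\sigma^{K\gamma}/\sqrt n\}$.

In the second case, the values of the Lipschitz invariant $x^\alpha$ at different atoms are a fixed distance apart. So both mixtures belong to $\mathcal M_K(a)$ for all small $a$. ∎

## B. Supplementary Lemmas

The first lemma is known (Eisenbud & Sturmfels, 1996; Domokos, 2017). We give one proof for both of its cases.

**Lemma B.1.** *If the character group is generated by $d$ elements, then every $\Lambda_S$ is generated by relations with at most $d+1$ nonzero entries. If $G$ is a torus, then every $\Lambda_S$ is generated by circuits.*

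*Proof.* Let $\Lambda'\subset\Lambda_S$ be the sublattice generated by the relations in question. Let $H$ be the group generated by the $\chi_j$ with $j\in S$, written additively. Fix a prime $\ell$, and choose $B\subset S$ whose characters form a basis of $H/\ell H$. Then $|B|\le d$, and these characters generate a subgroup of finite index $N$ prime to $\ell$.

For each $j\in S\setminus B$, there is a relation $\beta^{(j)}$ supported in $B\cup\{j\}$ with entry $N$ at $j$. For any $\alpha\in\Lambda_S$, the relation
$$N\alpha-\sum_{j\in S\setminus B}\alpha_j\beta^{(j)}$$
is supported in $B$. If $G$ is a torus, then $H$ is free and the characters indexed by $B$ are independent. In that case this last relation is zero, and each $\beta^{(j)}$ is a multiple of a circuit.

In both cases $N\Lambda_S\subset\Lambda'$. So the index of $\Lambda'$ is finite and prime to every $\ell$, and it equals $1$. ∎

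**Lemma B.2.** *Fix $d$. Every real $d\times(d+1)$ matrix with entries $O(s)$ is within $s^{o(1)}$ of an integer matrix whose maximal minors are coprime.*

*Proof.* Let $N=s^{O(1)}$ be a positive integer with $\omega$ distinct prime factors. Forbid one residue class modulo each of these primes. By inclusion–exclusion, any $T$ consecutive integers include at least $T\prod_{\ell\mid N}(1-1/\ell)-2^\omega$ permitted ones. This is positive for $T>4^\omega$, and $4^\omega=s^{o(1)}$.

Now suppose that for each prime $\ell\mid N$ we are given a polynomial that is nonzero modulo $\ell$ and has degree at most one in each variable. Fix the variables one at a time. At each step, at most one residue modulo $\ell$ makes the polynomial vanish identically. So within $s^{o(1)}$ of any target there is an integer point at which each polynomial is nonzero modulo its prime.

We use this to choose the leading $k\times k$ blocks in turn, with odd determinants $D_k$ such that $\gcd(D_k,D_{k-1})=1$. Here $D_0=1$. By the previous coprimality condition, the block of size $k-1$ has corank at most one modulo every prime. It can therefore be bordered to an invertible matrix. So $D_k$, as a polynomial in the new entries, is nonzero modulo every prime. Apply the preceding paragraph with $N=2|D_{k-1}|$.

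Finally, modulo each prime $\ell\mid D_d$, the first $d$ columns span a hyperplane. Choose the last column outside all these hyperplanes in the same way. The resulting matrix has rank $d$ modulo every prime. ∎

The last lemma is the standard moment expansion for Gaussian mixtures (Bandeira et al., 2020; Wu & Yang, 2020).

**Lemma B.3.** *Let $X,X'$ be random vectors in the unit ball with $\mathbb EX=0$, and let $\sigma\ge1$. Let $P,P'$ be the laws of $X+\sigma\xi$ and $X'+\sigma\xi$. Then*
$$\chi^2(P'\,\|\,P)\le\sqrt e\,\sum_{k\ge1}\frac{|\mathbb EX^{\otimes k}-\mathbb EX'^{\otimes k}|^2}{k!\,\sigma^{2k}}.$$

*Proof.* The density of $N(x,\sigma^2I)$ relative to $N_0=N(0,\sigma^2I)$ is
$$f_x(y)=\exp\big(\langle x,y\rangle/\sigma^2-|x|^2/(2\sigma^2)\big).$$
Jensen's inequality gives $\mathbb Ef_X\ge e^{-1/2}$. Hence $\chi^2\le\sqrt e\int(\mathbb Ef_X-\mathbb Ef_{X'})^2\,dN_0$. Now use $\int f_xf_{x'}\,dN_0=e^{\langle x,x'\rangle/\sigma^2}$ and expand the exponential. ∎

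## C. Implementation

For each invariant monomial $M$ of degree at most $K\gamma$, define the polynomial
$$\widetilde M=\sum_{k\ge0}\frac{(-\sigma^2/2)^k}{k!}\,\nabla^{2k}M,$$
where $\nabla^2$ is the Laplacian on $V$. This operation inverts Gaussian smoothing, so $\mathbb E\widetilde M(Y)=\int M\,d\mu$. Since $|\theta|\le1\le\sigma$, we also have $\mathbb E|\widetilde M(Y)|^2\le C\sigma^{2K\gamma}$.

In one pass over the data, compute
$$\hat m_M=\frac1n\sum_{i=1}^n\widetilde M(Y_i).$$
Then take $\hat\mu$ to be a measurable minimizer of
$$\nu\longmapsto\max_M\Big|\hat m_M-\int M\,d\nu\Big|$$
over the compact class $\mathcal M_K$ or $\mathcal M_K(a)$. The true mixture is a candidate, so
$$\mathbb E\,\delta(\hat\mu,\mu)\le2\,\mathbb E\max_M\Big|\hat m_M-\int M\,d\mu\Big|\le\frac{C\sigma^{K\gamma}}{\sqrt n}.$$
The estimator uses only invariant statistics. The upper bounds of Theorem 4.1 therefore hold for any distribution of the shifts, known or unknown.
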